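\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\KL}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Large deviations for Schr\"odinger bridges: a short proof]
{A short proof of the large deviation principle for scaled and reflected
Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nilsson and Nyquist proved a large deviation principle for entropic optimal
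transport plans on Polish spaces with uniformly convergent costs. They also
showed that the costs of reflected Brownian motion on a bounded convex domain
converge uniformly. We give short proofs of both theorems, with no additional
assumptions. For the first, we pass to a subsequence along which some rate
function exists, and identify that function by a four-point identity. This
gives the upper and lower bounds together. For the second, we obtain upper and
lower bounds on the transition density from a single application of It\^o's
formula, without quoting any heat kernel estimate. The argument also shows that
the costs converge at the exact rate $\eta\log(1/\eta)$ in the noise scale
$\eta$.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Entropic optimal transport} (EOT) approximates an optimal transport
problem by adding a small multiple of a relative entropy to the transport cost.
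Given probability measures $\mu,\nu$, a noise scale $\eta>0$ and a cost
$c_\eta$, the EOT plan is
\begin{equation}\label{eq:EOT}
 \pi_\eta=\operatorname*{arg\,min}_{\gamma\in\Pi(\mu,\nu)}
 \int c_\eta\,d\gamma+\eta\,\KL(\gamma\,\|\,\mu\times\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and $\KL$ is relative entropy.
When $e^{-c_\eta/\eta}$ is the transition density of a Markov process,
$\pi_\eta$ is the \emph{static Schr\"odinger bridge} (SB) with that reference
process.

The convergence of such bridges to optimal transport plans as $\eta\downarrow0$
goes back to Mikami \cite{Mik} and L\'eonard \cite{Leo}. For a cost that does
not depend on $\eta$, Bernton, Ghosal and Nutz \cite{BGN} quantify this
convergence by a \emph{large deviation principle} (LDP). In \cite{NN}, Nilsson
and Nyquist extend the LDP to costs $c_\eta$ that converge uniformly to a
continuous limit (Theorem 4.2 there). They then verify this hypothesis for
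reflected Brownian motion on a bounded convex domain (Theorem 5.2 there). In
this paper, we give simpler proofs of both results, restated as Theorems
\ref{thm:LDP} and \ref{thm:reflected}.

The proof of the LDP in \cite{BGN,NN} starts from estimates for the $k$-fold
products of $\pi_\eta$, for all $k$. These yield cyclical monotonicity of the
limit plan and the upper bound. The lower bound needs a separate argument, for
which \cite{NN} refers to \cite{BGN}. Another route, taken by Nutz and Wiesel
\cite{NW}, Kato \cite{Kato} and Mengue \cite{Men}, is to show that the
Schr\"odinger potentials converge along subsequences. It gives the LDP on
compact spaces, but does not directly give the general theorem; see
\cite[Section 4]{NW}.

We also use subsequences, but apply them to the numbers
$\eta\log\pi_\eta(U\times V)$ for countably many open rectangles $U\times V$.
This requires no estimate and works on every Polish space. The product form of
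$\pi_\eta$ forces the resulting rate function to be $c(x,y)+u(x)+v(y)$, and the
rest is algebra. Neither cyclical monotonicity nor the duality theorem is needed
as an input.

For reflected Brownian motion, \cite{NN} quotes a Gaussian upper bound from
Davies \cite{Dav}, whose proof uses Sobolev extension, logarithmic Sobolev
inequalities and an exponential perturbation of the semigroup. The matching
lower bound is obtained in \cite{NN} from the continuity of the Skorokhod map
and the modulus of continuity of Brownian bridges. That step can be shortened by
a known fact: the Neumann heat kernel of a convex domain dominates the free
Gaussian kernel. See the domain monotonicity results of Chavel, Kendall and
Pascu \cite{Cha,Ken,Pas}, and \cite[Section 7.2]{LL}, where both bounds are
recorded. Our further simplification is that one It\^o computation proves this
fact and also supplies what is needed for the upper bound. A geometric series
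and the triangle inequality then take the place of Davies' theorem.

Section \ref{sec:prel} fixes the setting and recalls the product form of EOT
plans. The LDP is proved in Section \ref{sec:LDP}, and reflected Brownian motion
is treated in Section \ref{sec:reflected}. Section \ref{sec:discussion} comments
on the hypotheses. No result of \cite{NN} is used.

\section{Preliminaries}\label{sec:prel}

\subsection{Entropic plans and their product form}

Let $\X,\Y$ be Polish spaces with probability measures $\mu,\nu$, and put
$m=\mu\times\nu$. We write $(a\oplus b)(x,y)=a(x)+b(y)$. The following
assumption collects the standing hypotheses of \cite[Section 4]{NN}.

\begin{assumption}\label{ass:standing}
The function $c:\X\times\Y\to\R$ is continuous, and $c\ge a\oplus b$ for some
$a\in L^1(\mu)$, $b\in L^1(\nu)$. The costs $c_\eta$ are Borel and converge
uniformly to $c$ as $\eta\downarrow0$. Each problem \eqref{eq:EOT} has a finite
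value, and $\pi_\eta$ converges weakly to some $\pi_*\in\Pi(\mu,\nu)$.
\end{assumption}

We use one classical fact about EOT at fixed $\eta$; see
\cite[Proposition 2.2 and Appendix A]{BGN}. If $c_\eta$ is Borel and nonnegative
and \eqref{eq:EOT} has a finite value, then the minimizer is unique and
\begin{equation}\label{eq:product}
 \frac{d\pi_\eta}{dm}(x,y)=\alpha_\eta(x)\,\beta_\eta(y)\,e^{-c_\eta(x,y)/\eta}
\end{equation}
for measurable functions $\alpha_\eta,\beta_\eta$ with values in $(0,\infty)$.
Under Assumption \ref{ass:standing}, \eqref{eq:product} holds for all small
$\eta$, because the cost $c_\eta-a\oplus b+1$ is then nonnegative and has the
same minimizer as $c_\eta$.

Let $\Gamma=\spt\pi_*$, and let $\X_0,\Y_0$ be its projections on $\X,\Y$. By
tightness, $\Gamma$ contains a $\sigma$-compact set of full $\pi_*$-measure.
Projecting this set shows that $\X_0\times\Y_0$ has full measure under (the
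completion of) every coupling of $\mu$ and $\nu$.

\subsection{Kantorovich potentials}

We follow the conventions of \cite{BGN}.\footnote{In the corresponding
definitions in \cite{NN}, the symbols $\sup$ and $\inf$ are interchanged.} A
function $\psi:\X\to(-\infty,\infty]$, not identically $\infty$, is
\emph{$c$-convex} if $\psi(x)=\sup_y[\zeta(y)-c(x,y)]$ for some
$\zeta:\Y\to[-\infty,\infty]$. Its \emph{$c$-transform} is
$\psi^c(y)=\inf_x[\psi(x)+c(x,y)]$. A $c$-convex $\psi$ is a \emph{Kantorovich
potential} if $\psi^c(y)-\psi(x)=c(x,y)$ on $\Gamma$. The next standard
observation saves us from checking $c$-convexity.

\begin{lemma}\label{lem:potential}
Let $h:\X\to(-\infty,\infty]$ be finite on $\X_0$ and satisfy
\begin{equation}\label{eq:min}
 h(x')+c(x',y')\le h(x)+c(x,y')
 \qquad\text{for all }x\in\X,\ (x',y')\in\Gamma.
\end{equation}
Then $h$ agrees on $\X_0$ with a Kantorovich potential.
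\end{lemma}

\begin{proof}
Put $\psi(x)=\sup_{(x',y')\in\Gamma}[h(x')+c(x',y')-c(x,y')]$. Then $\psi\le h$
by \eqref{eq:min}, and the choice $x'=x$ gives equality on $\X_0$. By
construction $\psi$ is $c$-convex, and
$\psi(x)+c(x,y')\ge\psi(x')+c(x',y')$ for all $x\in\X$ and $(x',y')\in\Gamma$.
Hence $\psi^c(y')=\psi(x')+c(x',y')$ on $\Gamma$.
\end{proof}

\subsection{Small-noise Schr\"odinger bridges}\label{sec:SB}

Let $\X=\Y$ be a compact subset of $\R^d$, and let
$R_\eta(dx,dy)=\mu(dx)\,q_\eta(x,y)\,dy$ for a positive continuous transition
density $q_\eta$. The static SB is the minimizer of $\KL(\cdot\,\|\,R_\eta)$
over $\Pi(\mu,\nu)$. Suppose that $\nu$ has a Lebesgue density $\rho$ with
finite differential entropy, and put $c_\eta=-\eta\log q_\eta$. For every
coupling $\gamma$,
\[
 \eta\,\KL(\gamma\,\|\,R_\eta)
 =\int c_\eta\,d\gamma+\eta\,\KL(\gamma\,\|\,m)+\eta\int\log\rho\,d\nu .
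\]
The last term does not depend on $\gamma$, so the SB is the plan
\eqref{eq:EOT}. Taking $\gamma=m$ shows that the value is finite.

\section{The LDP under uniform convergence of the costs}\label{sec:LDP}

Let $\Sigma(k)$ be the set of permutations of $\{1,\dots,k\}$. With
$(x_1,y_1)=(x,y)$, the rate function of \cite{BGN,NN} is
\begin{equation}\label{eq:I}
 I(x,y)=\sup_{k\ge2}\ \sup_{(x_i,y_i)_{i=2}^k\subseteq\Gamma}\
 \sup_{\sigma\in\Sigma(k)}\
 \sum_{i=1}^k\big[c(x_i,y_i)-c(x_i,y_{\sigma(i)})\big].
\end{equation}
It is lower semicontinuous, being a supremum of continuous functions, and
$\sigma=\mathrm{id}$ shows that $I\ge0$.

\begin{assumption}[cf.\ Assumption 4.1 in \cite{NN}]\label{ass:unique}
Any two Kantorovich potentials differ by a constant on $\X_0$.
\end{assumption}

\begin{theorem}[cf.\ Theorem 4.2 in \cite{NN}]\label{thm:LDP}
Under Assumptions \ref{ass:standing} and \ref{ass:unique}, the following hold.
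\begin{enumerate}
\item For every relatively open $G\subseteq\X_0\times\Y_0$,
\[
 \liminf_{\eta\downarrow0}\eta\log\pi_\eta(G)\ge-\inf_G I .
\]
\item For every compact $K\subseteq\X\times\Y$,
\[
 \limsup_{\eta\downarrow0}\eta\log\pi_\eta(K)\le-\inf_K I .
\]
\item For every Kantorovich potential $\psi$, we have
$I(x,y)=c(x,y)+\psi(x)-\psi^c(y)$ on $\X_0\times\Y_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[cf.\ Corollary 4.3 in \cite{NN}]\label{cor:compact}
If moreover $S=\spt\mu\times\spt\nu$ is compact, then $\{\pi_\eta\}$ satisfies a
full LDP on $\X\times\Y$: the lower bound holds for all open sets and the upper
bound for all closed sets. The rate function is $c(x,y)+\psi(x)-\psi^c(y)$ on
$S$ and $\infty$ elsewhere.
\end{corollary}

Both results are proved at the end of the section, from two lemmas about the
following class of functions.

\begin{definition}
A \emph{gap function} is a function $J:\X\times\Y\to[0,\infty]$ that vanishes on
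$\Gamma$ and has the form $J=c+u\oplus v$, where $u$ and $v$ take values in
$(-\infty,\infty]$.
\end{definition}

Since $J=0$ on $\Gamma$, the functions $u$ and $v$ are finite on $\X_0$ and
$\Y_0$, respectively.

\begin{remark}
The ingredients below have well-known sources. The extraction of a subsequence
is the standard one from \cite[Theorem 4.1.11 and Lemma 4.1.23]{DZ}. Identity
\eqref{eq:four} is a limiting form of the case $k=2$ of the cyclical invariance
of \cite{BGN}. Appending a pair to a configuration, in the proof of Lemma
\ref{lem:gap}, is Rockafellar's construction of a potential \cite{Roc}, which is
also used in \cite[Section 4.2]{BGN}.
\end{remark}

\begin{lemma}\label{lem:subsequence}
Let Assumption \ref{ass:standing} hold. Every sequence $\eta_n\downarrow0$ has a
subsequence along which, for some gap function $J$,
\begin{equation}\label{eq:weakLDP}
 \liminf_n\eta_n\log\pi_{\eta_n}(O)\ge-\inf_OJ,\qquad
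 \limsup_n\eta_n\log\pi_{\eta_n}(K)\le-\inf_KJ
\end{equation}
for all open sets $O$ and compact sets $K$ in $\X\times\Y$.
\end{lemma}

\begin{proof}
Fix countable bases of $\X$ and $\Y$; the letters $U,U'$ and $V,V'$ will denote
their members. By a diagonal argument, we pass to a subsequence along which all
the limits
\[
 L(U\times V)=\lim_n\big(-\eta_n\log\pi_{\eta_n}(U\times V)\big)\in[0,\infty]
\]
exist. Define $J(x,y)=\sup\{L(U\times V):x\in U,\ y\in V\}$. By monotonicity,
this is also the limit of $L(U\times V)$ as $U$ and $V$ shrink to $x$ and $y$.

Each $(x,y)\in O$ lies in a rectangle $U\times V\subseteq O$, and
$L(U\times V)\le J(x,y)$. This gives the first bound in \eqref{eq:weakLDP}. If
$\delta<\inf_KJ$, then $K$ is covered by finitely many rectangles with
$L>\delta$, which gives the second. If $U\times V$ meets $\Gamma$, then
$\liminf_n\pi_{\eta_n}(U\times V)\ge\pi_*(U\times V)>0$, so $L(U\times V)=0$.
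Thus $J=0$ on $\Gamma$.

It remains to find $u$ and $v$. Fix $x,x'\in\X$ and $y,y'\in\Y$, and put
\[
 \Delta=c(x,y)+c(x',y')-c(x,y')-c(x',y).
\]
Let $\varepsilon>0$. For small neighborhoods $U,U',V,V'$ of $x,x',y,y'$ and
small $\eta$, the same expression formed with $c_\eta$ is at least
$\Delta-\varepsilon$ throughout $U\times U'\times V\times V'$. Hence
\[
 \pi_\eta(U\times V)\,\pi_\eta(U'\times V')
 \le e^{-(\Delta-\varepsilon)/\eta}\,
 \pi_\eta(U\times V')\,\pi_\eta(U'\times V).
\]
Indeed, by \eqref{eq:product}, both products are integrals over
$U\times U'\times V\times V'$ containing the same factors $\alpha_\eta$ and
$\beta_\eta$. Apply $-\eta\log$, pass to the limit along the subsequence, shrink
the neighborhoods, and let $\varepsilon\downarrow0$. This proves ``$\ge$'' in
\begin{equation}\label{eq:four}
 J(x,y)+J(x',y')=\Delta+J(x,y')+J(x',y),
\end{equation}
and interchanging $y$ and $y'$ proves ``$\le$''. No infinite quantity has been
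subtracted. Now fix $(x',y')\in\Gamma$. Since $J(x',y')=0$, identity
\eqref{eq:four} says that $J=c+u\oplus v$ with
\[
 u(x)=J(x,y')-c(x,y'),\qquad v(y)=J(x',y)-c(x',y)+c(x',y'). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
Every gap function $J$ satisfies $J\ge I$ on $\X\times\Y$. Under Assumption
\ref{ass:unique}, equality holds on $\X_0\times\Y_0$.
\end{lemma}

\begin{proof}
Write $J=c+u\oplus v$, and suppose that $J(x,y)<\infty$. For any configuration
in \eqref{eq:I}, all the values $u(x_i)$ and $v(y_i)$ are finite. They cancel,
so that
\[
 \sum_{i=1}^k\big[c(x_i,y_i)-c(x_i,y_{\sigma(i)})\big]
 =\sum_{i=1}^k\big[J(x_i,y_i)-J(x_i,y_{\sigma(i)})\big]\le J(x,y).
\]
Hence $0\le I\le J$. In particular, $I$ vanishes on $\Gamma$ and is finite on
$\X_0\times\Y_0$.

Fix $y\in\Y_0$. The functions $h_J=J(\cdot,y)-c(\cdot,y)$ and
$h_I=I(\cdot,y)-c(\cdot,y)$ are finite on $\X_0$, and we claim that both satisfy
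\eqref{eq:min}. Let $x\in\X$ and $(x',y')\in\Gamma$. For $h_J=u+v(y)$, the claim
is just $J(x',y')=0\le J(x,y')$. For $h_I$, take any configuration in the
supremum defining $I(x',y)$. Replace its first pair by $(x,y)$, append the pair
$(x_{k+1},y_{k+1})=(x',y')$, and modify $\sigma$ by sending $1\mapsto k+1$ and
$k+1\mapsto\sigma(1)$. The result is a configuration for $I(x,y)$, and the sum
has changed by $c(x,y)-c(x',y)+c(x',y')-c(x,y')$. Therefore
\[
 I(x,y)\ge I(x',y)+c(x,y)-c(x',y)+c(x',y')-c(x,y'),
\]
which is \eqref{eq:min} for $h_I$.

By Lemma \ref{lem:potential} and Assumption \ref{ass:unique}, the difference
$h_J-h_I=J(\cdot,y)-I(\cdot,y)$ is constant on $\X_0$. It vanishes at any $x$
with $(x,y)\in\Gamma$, so the constant is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
For (1) or (2), choose a sequence $\eta_n\downarrow0$ that attains the $\liminf$
or $\limsup$ in question, and take the subsequence and gap function $J$ of Lemma
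\ref{lem:subsequence}. Part (2) follows from \eqref{eq:weakLDP} and $J\ge I$.
For (1), write $G=O\cap(\X_0\times\Y_0)$ with $O$ open. Then
$\pi_\eta(G)=\pi_\eta(O)$, and $\inf_OJ\le\inf_GJ=\inf_GI$ by Lemma
\ref{lem:gap}, so \eqref{eq:weakLDP} applies again. Part (3) is Lemma
\ref{lem:gap} for the gap function $c+\psi\oplus(-\psi^c)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compact}]
The set $\Gamma\subseteq S$ is compact. Its projections are therefore closed
subsets of $\spt\mu$ and $\spt\nu$ of full measure, so $\X_0\times\Y_0=S$. Apply
Theorem \ref{thm:LDP} to $O\cap S$ for open $O$ and to $F\cap S$ for closed $F$.
\end{proof}

\section{Uniform convergence of the reflected Brownian costs}
\label{sec:reflected}

\subsection{Reflected Brownian motion and its bridges}

Let $D\subseteq\R^d$ be nonempty, open, bounded and convex, with diameter $\ell$
and volume $|D|$. No smoothness of $\partial D$ is assumed. Reflected Brownian
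motion started at $x\in\overline D$ is the continuous $\overline D$-valued
solution of the Skorokhod equation
\[
 X_t=x+W_t+\int_0^tn_s\,d\Lambda_s ,
\]
which exists and is unique \cite{Tan}. Here $W$ is a standard Brownian motion,
$\Lambda$ is continuous and nondecreasing and grows only when
$X\in\partial D$, and $n_s$ is an inward unit normal at $X_s$. By convexity,
\begin{equation}\label{eq:normal}
 (X_s-y)\cdot n_s\le0\qquad\text{for all }y\in\overline D,
 \quad d\Lambda_s\text{-a.e.}
\end{equation}
The process is Markov, and its transition density $p_t(x,y)$, the Neumann heat
kernel, is symmetric and continuous on $\overline D\times\overline D$
\cite{BH90,BH91}. These qualitative facts are all that we use about it.

The process driven by $\sqrt\eta\,W$ has the law of $(X_{\eta t})_{t\ge0}$, so
its transition density at time $1$ is $p_\eta$. As in Section \ref{sec:SB}, we
put
\[
 c_\eta(x,y)=-\eta\log p_\eta(x,y),\qquad c(x,y)=\tfrac12|x-y|^2 .
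\]

\begin{theorem}[cf.\ Theorem 5.2 in \cite{NN}]\label{thm:reflected}
The costs $c_\eta$ converge to $c$ uniformly on $\overline D\times\overline D$.
More precisely, there is a constant $C=C(D)$ such that, for $0<\eta\le1/2$ and
$x,y\in\overline D$,
\[
 \frac d2\,\eta\log\frac1{2\pi\eta}\ \le\ c(x,y)-c_\eta(x,y)\ \le\
 2d\,\eta\log\frac1\eta+\eta\log C .
\]
\end{theorem}

\begin{corollary}\label{cor:reflected}
Let $\mu,\nu$ be probability measures on $\overline D$, where $\nu$ has a
density with finite differential entropy. The reflected Brownian SBs $\pi_\eta$
converge weakly to the quadratic optimal transport plan. Under Assumption
\ref{ass:unique}, they satisfy the full LDP of Corollary \ref{cor:compact}.
\end{corollary}

\subsection{Bounds on the transition density}

Write $g_t(z)=(2\pi t)^{-d/2}e^{-|z|^2/(2t)}$. By \eqref{eq:normal}, reflection
can only move the process closer to a given point of $\overline D$. We exploit
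this by comparison with radial solutions of the heat equation, an idea that goes
back to \cite{CY,Cha}.

\begin{lemma}\label{lem:ito}
For all $x,y\in\overline D$, $t>0$ and $r\ge0$,
\begin{gather}
 p_t(x,y)\ge g_t(x-y),\label{eq:lower}\\
 \Prob_x\big(|X_t-x|\ge r\sqrt t\,\big)\le2(1+r^2)^{d/2}e^{-r^2/2}.
 \label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
For real $\theta<1/t$, the function
\[
 \Phi(s,z)=(1-\theta s)^{-d/2}\exp\frac{\theta|z|^2}{2(1-\theta s)},
 \qquad 0\le s\le t,
\]
solves the heat equation $\partial_s\Phi=\frac12\Delta_z\Phi$. It\^o's formula
for $s\mapsto\Phi(t-s,X_s-y)$ gives
\[
 \Phi(0,X_t-y)=\Phi(t,x-y)+N_t
 +\theta\int_0^t\frac{\Phi(t-s,X_s-y)}{1-\theta(t-s)}\,
 (X_s-y)\cdot n_s\,d\Lambda_s .
\]
Here $N$ is a Brownian integral with bounded integrand, so $\E_xN_t=0$. The last
integral is nonpositive by \eqref{eq:normal}. Thus
$\E_x\,e^{\theta|X_t-y|^2/2}$ is at least $\Phi(t,x-y)$ if $\theta\le0$, and at
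most $\Phi(t,x-y)$ if $\theta\ge0$.

Taking $\theta=-1/\varepsilon$ and dividing by $(2\pi\varepsilon)^{d/2}$, we get
\[
 \int_Dp_t(x,z)\,g_\varepsilon(z-y)\,dz\ge g_{t+\varepsilon}(x-y).
\]
Since $p_t(x,\cdot)$ is continuous and nonnegative on $\overline D$, the upper
limit of the left side as $\varepsilon\downarrow0$ is at most $p_t(x,y)$. This
proves \eqref{eq:lower}.

Taking $y=x$ and $\theta t=r^2/(1+r^2)$, Markov's inequality bounds the
probability in \eqref{eq:tail} by $(1+r^2)^{d/2}\exp\{-r^4/(2(1+r^2))\}$. It
remains to note that $r^4/(1+r^2)\ge r^2-1$ and $\sqrt e<2$.
\end{proof}

The lower bound \eqref{eq:lower} now yields an upper bound. That lower bounds on
heat kernels can imply upper bounds is due to Grigor'yan, Hu and Lau \cite{GHL}.
Here it is enough to split $p=g+(p-g)$, in the manner of Doeblin's argument for
Markov chains.

\begin{lemma}\label{lem:sup}
There is a constant $C_1=C_1(D)$ such that $p_t(x,y)\le C_1t^{-d/2}$ for
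$0<t\le1$ and $x,y\in\overline D$.
\end{lemma}

\begin{proof}
For $0<s\le1$ and $x\in\overline D$, convexity gives
$x+\sqrt s\,(D-x)\subseteq D$. By scaling,
\[
 \int_Dg_s(x-z)\,dz\ge\int_Dg_1(x-z)\,dz
 \ge\kappa:=(2\pi)^{-d/2}e^{-\ell^2/2}|D|>0 .
\]
So $p_s(x,\cdot)-g_s(x-\cdot)$, which is nonnegative by \eqref{eq:lower}, has
integral at most $1-\kappa$ over $D$.

Let $f$ be a bounded probability density on $D$. Put
$f_t(x)=\int_Dp_t(x,z)f(z)\,dz$ and $M(t)=\sup_{\overline D}f_t\le\sup f$. By
symmetry of $p_t$, each $f_t$ is a probability density. Writing
\[
 f_{s+t}(x)=\int_Dg_s(x-z)f_t(z)\,dz
 +\int_D\big[p_s(x,z)-g_s(x-z)\big]f_t(z)\,dz ,
\]
we obtain $M(s+t)\le s^{-d/2}+(1-\kappa)M(t)$. Apply this to the splittings
$\frac tk=\frac t{k(k+1)}+\frac t{k+1}$ for $k=1,\dots,n$:
\[
 M(t)\le t^{-d/2}\sum_{k=1}^n(1-\kappa)^{k-1}\big(k(k+1)\big)^{d/2}
 +(1-\kappa)^n\sup f .
\]
Letting $n\to\infty$ gives $M(t)\le C_1t^{-d/2}$, where $C_1$ is the sum of the
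series and does not depend on $f$. Finally, take $f$ uniform on
$D\cap B(y,\varepsilon)$ and let $\varepsilon\downarrow0$.
\end{proof}

It remains to combine Lemma \ref{lem:sup} with \eqref{eq:tail} through the
Chapman--Kolmogorov equation. This is a standard step; see, e.g.,
\cite[Section 3]{Bar}. We split the time interval unevenly in order to keep the
sharp exponent.

\begin{proof}[Proof of Theorem \ref{thm:reflected}]
Let $0<t\le1/2$, and put
\[
 s=t^3\le t-s,\qquad r=\frac{|x-y|}{(1+t)\sqrt t}.
\]
Then $r\sqrt{t-s}+r\sqrt s\le|x-y|$. By the triangle inequality, every $z$
satisfies $|z-x|\ge r\sqrt{t-s}$ or $|z-y|\ge r\sqrt s$. By Lemma
\ref{lem:sup}, both $p_s$ and $p_{t-s}$ are at most $C_1s^{-d/2}$. Using
symmetry and \eqref{eq:tail}, we get
\begin{align*}
 p_t(x,y)&=\int_Dp_{t-s}(x,z)\,p_s(y,z)\,dz\\
 &\le C_1s^{-d/2}\Big[\Prob_x\big(|X_{t-s}-x|\ge r\sqrt{t-s}\,\big)
   +\Prob_y\big(|X_s-y|\ge r\sqrt s\,\big)\Big]\\
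 &\le4C_1t^{-3d/2}(1+r^2)^{d/2}e^{-r^2/2}.
\end{align*}
Now $1+r^2\le(1+\ell^2)/t$, and $(1+t)^{-2}\ge1-2t$ gives
$r^2\ge|x-y|^2/t-2\ell^2$. Together with \eqref{eq:lower}, this yields
\[
 (2\pi t)^{-d/2}\le p_t(x,y)\,e^{|x-y|^2/(2t)}\le Ct^{-2d},
 \qquad C=4C_1(1+\ell^2)^{d/2}e^{\ell^2}.
\]
Set $t=\eta$ and apply $\eta\log$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reflected}]
Take $\X=\Y=\overline D$. By Section \ref{sec:SB} and Theorem
\ref{thm:reflected}, only the weak convergence in Assumption \ref{ass:standing}
remains to be checked. Let $\pi_*$ be a cluster point of $\pi_\eta$ as
$\eta\downarrow0$. The proof of Lemma \ref{lem:subsequence}, along a sequence
converging to $\pi_*$, gives a gap function for $\Gamma=\spt\pi_*$. By the first
part of Lemma \ref{lem:gap}, $I=0$ on $\Gamma$, which says that $\Gamma$ is
cyclically monotone. When one marginal is absolutely continuous, exactly one
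coupling has cyclically monotone support \cite{McC}, and here it is the
quadratic optimal plan. Since $\Pi(\mu,\nu)$ is compact, $\pi_\eta$ converges to
this plan, and Corollary \ref{cor:compact} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

Apart from \eqref{eq:product}, the proof of Theorem \ref{thm:LDP} uses the
convergence of the costs only locally: for each point $z\in\X\times\Y$ and each
$\varepsilon>0$, it needs $|c_\eta-c|\le\varepsilon$ on some neighborhood of $z$
for all small $\eta$. This follows from uniform convergence on compact sets,
since a failure would occur along a sequence $z_n\to z$, and
$\{z,z_1,z_2,\dots\}$ is compact. For nonnegative costs $c_\eta$, the theorem
therefore holds under uniform convergence on compact sets, on any Polish spaces.
This extension is mentioned in \cite[Section 6]{NN} for locally compact spaces.

The upper bound in Theorem \ref{thm:LDP} does not use Assumption
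\ref{ass:unique}. In Corollary \ref{cor:reflected}, that assumption holds
whenever $\spt\nu$ is the closure of a connected open set $O\subseteq\R^d$, for
example when $\spt\nu=\overline D$. The argument is standard (cf.\
\cite[Appendix B]{BGN}). For a Kantorovich potential $\psi$, the function
$\psi^c$ is Lipschitz. If it is differentiable at $y\in O$ and
$(x,y)\in\Gamma$, then $\nabla\psi^c(y)=y-x$, because $y$ maximizes
$\psi^c-c(x,\cdot)$. This determines $\psi^c$ on $\Y_0=\overline O$, and hence
$\psi$ on $\X_0$, up to a constant.

Connectedness of $D$ alone, which is the reason given for Assumption
\ref{ass:unique} in \cite[Section 5]{NN}, does not suffice. Let $D=(0,3)$ and
let $\mu=\nu$ be uniform on $[0,1]\cup[2,3]$. For each $|\lambda|\le1/2$, the
function equal to $0$ on $[0,1]$, to $\infty$ on $(1,2)$ and to $\lambda$ on
$[2,3]$ satisfies \eqref{eq:min}. By Lemma \ref{lem:potential}, the function
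$c(x,y)+\psi(x)-\psi^c(y)$ on $\X_0\times\Y_0$ then depends on the choice of
$\psi$. This is why Assumption \ref{ass:unique} is stated explicitly in
Corollary \ref{cor:reflected}.

\end{document}
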